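# Online Learning of Simultaneous Predictions Tied by an Unknown Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner makes $k$ binary predictions on each online trial, and its errors are combined into a single loss. Existing algorithms must be told how the errors are combined. We determine the price of withholding this information. We give a deterministic linear-time algorithm that updates only $\lceil\sqrt k\,\rceil$ of the mistaken tasks on each trial, chosen by a least-recently-used rule. For every monotone seminorm at once, its loss is at most $2\sqrt k+1$ times the hinge loss of any competitor, plus a lower-order term. Known bounds give a factor of $k$. The order $\sqrt k$ is optimal among all learners with a polynomial lower-order term. For learners that predict each task separately, it is optimal even when the loss comes from one of two known partitions of the tasks. In contrast, a learner that predicts the tasks jointly attains factor one for all partitions at once. Doing so deterministically in polynomial time would yield a polynomial-time learner for DNF.

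## 1. Introduction

Amit, Shalev-Shwartz and Singer (2008) study online trials that consist of several binary predictions. In their model of *decomposable losses*, the predictions are partitioned into groups, and the learner pays for every group that contains an error. Their algorithm receives the partition and uses it to normalize its update. It then matches the hinge loss of any competitor, up to lower-order terms.

We ask whether the learner needs to receive the partition. The question arises whenever the same predictions serve several users. One user may need all the labels to be correct, another may count individual errors, and a third may depend on only a few labels. Each would like the predictions to compare well with the classifier that is best for that user's own loss. We measure the price of serving them all by the *ratio*, the constant that multiplies the competitor's hinge loss in the mistake bound. We pose the same question for arbitrary monotone seminorms of the error vector.

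Running an independent Perceptron for each task gives ratio $k$. Our first algorithm lies between this decoupled update, which changes every mistaken task, and the max update, which changes one. It updates at most $m$ mistaken tasks, preferring those whose recent updates reach furthest into the past. Its ratio is $m+k/m$ for every seminorm simultaneously. Our second algorithm keeps a Perceptron for each candidate group and reconciles their predictions through a linear program. Together with our lower bounds, the two algorithms give the following picture.

| Unknown loss | Learner | Optimal ratio |
|---|---|---|
| partition | one weight vector for all tasks | at least $k/8$ |
| partition, or any monotone seminorm | a separate predictor for each task | $\Theta(\sqrt k)$ |
| any monotone seminorm | any learner with a polynomial lower-order term | $\Theta(\sqrt k)$ |
| partition | any deterministic learner | exactly $1$ |

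The partition can thus be withheld at no cost in the ratio, but only if the tasks are coupled when predicting. Coupling their updates is not enough.

**Related Work** The closest results are those of Amit et al. (2008), for a given partition, and Dekel, Long and Singer (2007), for a given absolute norm. Transferring such a bound to an unknown loss by comparing norms costs a factor of order $k$ (Sec. 5). We know of no earlier ratio below order $k$ for unknown partitions or norms. Limiting the total size of the update across tasks already appears in the treatment of the $r$-max norm by Dekel et al. Our contribution is the rule that selects the tasks, and its analysis. The rule borrows the priority of LRU-$K$ page replacement (O'Neil et al., 1993). Projecting a linear predictor to obtain bounds on time windows is standard (Herbster and Warmuth, 2001; Zinkevich, 2003).

The two extreme partitions give the Hamming and subset losses. Dembczyński et al. (2010) and Wu and Zhu (2020) study their conflict in batch learning. The square root of the number of labels in the bounds of Wu and Zhu belongs to the estimation error and is not a ratio. Omniprediction (Gopalan et al., 2022; Hu et al., 2026) also serves many losses, but it post-processes a forecast separately for each one. Here a single label vector is judged by all the losses.

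The weights in our second algorithm follow the method used for sleeping experts and multi-objective learning (Blum and Mansour, 2007; Lee et al., 2022). That method needs an action that is safe against every outcome. We construct a deterministic one from a relaxation of maximum conjunction satisfiability (cf. Trevisan, 1998), by an argument in the spirit of persistency (Nemhauser and Trotter, 1975). Square-root prices for obliviousness also occur in universal set cover (Jia et al., 2005). Our lower bound for norms adapts the use of nearly disjoint sets in lower bounds for learning valuations (Balcan et al., 2012), with the set system of Nisan and Wigderson (1994).

Sec. 2 defines the problem. The first algorithm is described in Sec. 3 and analyzed in Sec. 4. Sec. 5 contains the lower bounds, Sec. 6 treats joint prediction, and Sec. 7 states what remains open.

## 2. Problem Setting

There are $k\ge2$ tasks and $T$ trials, and the learner knows both numbers. On trial $t$ it receives instances $\mathbf x^t_1,\dots,\mathbf x^t_k\in\mathbb R^n$ of Euclidean norm at most one. It outputs scores $\hat{\mathbf y}^t\in\mathbb R^k$ and then sees the labels $\mathbf y^t\in\{-1,1\}^k$. Its set of errors is $\mathcal M^t=\{j: y^t_j\hat y^t_j\le0\}$. A competitor $\mathbf u\in\mathbb R^n$ has the hinge vector $\boldsymbol\ell^t$, with entries $\ell^t_j=[1-y^t_j\,\mathbf u\cdot\mathbf x^t_j]_+$.

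An *aggregator* is a function $N:\mathbb R^k_+\to\mathbb R_+$ that is positively homogeneous, subadditive, and nondecreasing in each coordinate. For $A\subseteq[k]$ we write $N(A)$ for its value at the indicator vector $\mathbf 1_A$. We scale $N$ so that $N(\{j\})\le1$ for all $j$, and hence $N(A)\le|A|$. The cumulative losses of the learner and of the competitor are
$$E_N=\sum_{t=1}^T N(\mathcal M^t),\qquad L_N(\mathbf u)=\sum_{t=1}^T N(\boldsymbol\ell^t).$$
A learner has *ratio* $\rho$ for a class of aggregators if, for each $N$ in the class and each $\mathbf u$,
$$\mathbb E[E_N]\le\rho\,L_N(\mathbf u)+o(T)$$
uniformly over sequences. The expectation is over the learner's randomness, if any. The learner is never told $N$ or any of its values.

Every absolute norm is an aggregator after scaling. So is $\max_{j\in S}v_j$ for a nonempty *group* $S\subseteq[k]$, whose losses we denote by $E_S$ and $L_S$. A partition $\pi$ of $[k]$ gives the aggregator $\sum_{S\in\pi}\max_{j\in S}v_j$, with losses $E_\pi=\sum_{S\in\pi}E_S$ and $L_\pi=\sum_{S\in\pi}L_S$. After division by $|\pi|$, these are the decomposable losses of Amit et al.

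A learner is *task-wise* if it fixes functions $f^t_1,\dots,f^t_k$ before seeing the instances of trial $t$, and outputs $\hat y^t_j=f^t_j(\mathbf x^t_j)$. The functions may be nonlinear and jointly random, and they may depend on the history of all the tasks.

## 3. The Least-Recently-Updated Perceptron

The algorithm, which we call LruPerc, has a quota $m$ and a window length $B$. The *stamp* $s^t_j$ of task $j$ is the index of the trial on which its $B$-th most recent update before trial $t$ took place. If the task has had fewer than $B$ updates, then $s^t_j=0$. We denote by $\Pi$ the Euclidean projection onto the ball of radius $\sqrt B/2$ around the origin.

> **Input:** integers $m\in[k]$ and $B\ge1$
>
> **Initialize:** $\boldsymbol\omega_j=\mathbf 0$ for all $j\in[k]$
>
> **For** $t=1,\dots,T$:
> 1. Output $\hat y^t_j=\boldsymbol\omega_j\cdot\mathbf x^t_j$ for all $j$, and observe $\mathbf y^t$.
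> 2. Let $A^t$ consist of the $\min\{m,|\mathcal M^t|\}$ tasks in $\mathcal M^t$ with the smallest stamps, breaking ties by index.
> 3. For each $j\in A^t$, set $\boldsymbol\omega_j\leftarrow\Pi(\boldsymbol\omega_j+y^t_j\mathbf x^t_j)$.

*Figure 1: LruPerc.*

LruPerc is task-wise. With a queue of $B$ trial indices per task and linear-time selection, a trial takes $O(kn)$ time.

The idea is that $B$ consecutive updates of a task prove that the competitor suffered a loss of nearly $B$ on that task. The quota ensures that one bad trial for the competitor accounts for at most $m$ updates. The stamps ensure that a mistaken task is passed over only when it has recently supplied such a proof.

## 4. Analysis

**Theorem 1** *For every sequence of trials, every aggregator $N$ and every $\mathbf u\in\mathbb R^n$, LruPerc satisfies*
$$\Big(1-\frac{2\|\mathbf u\|}{\sqrt B}\Big)E_N\;\le\;\Big(m+\frac km\Big)L_N(\mathbf u)+Bk\Big(1+\frac km\Big).$$

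**Proof** Put $\varepsilon=2\|\mathbf u\|/\sqrt B$. We may assume that $\varepsilon<1$. The weight vectors enter the proof only through the following lemma.

**Lemma 2** *If $W$ is the set of trials of $B$ consecutive updates of task $j$, then $\sum_{t\in W}\ell^t_j\ge(1-\varepsilon)B$.*

**Proof** The claim is clear for $\mathbf u=\mathbf 0$. Otherwise let $\mathbf v=\mathbf u/\varepsilon$, which has norm $\sqrt B/2$. Consider an update from $\boldsymbol\omega$ to $\boldsymbol\omega'$ on an example $(\mathbf x,y)$. The projection does not increase the distance to $\mathbf v$, and $y\,\boldsymbol\omega\cdot\mathbf x\le0$. Hence
$$\|\boldsymbol\omega'-\mathbf v\|^2\le\|\boldsymbol\omega-\mathbf v\|^2-2y\,\mathbf v\cdot\mathbf x+1 .$$
The squared distance before the first of the $B$ updates is at most $B$. Summing over $W$ gives $\sum_{t\in W}y^t_j\,\mathbf v\cdot\mathbf x^t_j\le B$. The claim follows because $\ell^t_j\ge1-\varepsilon\,y^t_j\,\mathbf v\cdot\mathbf x^t_j$. ■

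Let $D^t=\mathcal M^t\setminus A^t$ be the set of mistaken tasks that are passed over. Since $N(\mathcal M^t)\le N(A^t)+N(D^t)$, we can bound the two parts separately.

*Updated tasks.* Suppose that task $j$ is updated $U_j$ times. Split these updates into runs of length $B$ and a shorter remainder. Lemma 2 gives
$$(1-\varepsilon)U_j\le B+\sum_{t:\,j\in A^t}\ell^t_j .$$
Multiply by $N(\{j\})\le1$ and sum over $j$. Homogeneity and monotonicity give $N(\{j\})\,\ell^t_j\le N(\boldsymbol\ell^t)$, and $|A^t|\le m$. Therefore
$$(1-\varepsilon)\sum_tN(A^t)\le(1-\varepsilon)\sum_jN(\{j\})\,U_j\le Bk+mL_N(\mathbf u).\tag{1}$$

*Tasks passed over.* If $D^t$ is nonempty then $|A^t|=m$, so
$$m\sum_tN(D^t)=\sum_{i=1}^k\ \sum_{t:\,i\in A^t}N(D^t).\tag{2}$$
Fix a task $i$. Its first $B$ updates contribute at most $Bk$ to the inner sum. Let $t$ be any later update of $i$, so that $s^t_i>0$. Every $j\in D^t$ has $s^t_j\ge s^t_i$. Thus the last $B$ updates of $j$ all lie in the interval $[s^t_i,t-1]$. By Lemma 2, the inequality
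$$(1-\varepsilon)B\,\mathbf 1_{D^t}\le\sum_{\tau=s^t_i}^{t-1}\boldsymbol\ell^\tau$$
holds in every coordinate. Applying $N$ yields
$$(1-\varepsilon)N(D^t)\le\frac1B\sum_{\tau=s^t_i}^{t-1}N(\boldsymbol\ell^\tau).\tag{3}$$

If $s^t_i\le\tau<t$, then $i$ has at most $B-1$ updates strictly between $\tau$ and $t$. So $t$ is one of the first $B$ updates of $i$ after $\tau$. When we sum Eq. (3) over the updates of $i$, each $\tau$ therefore appears at most $B$ times, and the right-hand sides total at most $L_N(\mathbf u)$. Summing over $i$ in Eq. (2), we obtain
$$(1-\varepsilon)\sum_tN(D^t)\le\frac km\big(L_N(\mathbf u)+Bk\big).$$
Adding Eq. (1) proves the theorem. ■

The proof also applies when each task has its own competitor $\mathbf u_j$, with $\|\mathbf u\|$ replaced by $\max_j\|\mathbf u_j\|$.

**Corollary 3** *Let $m=\lceil\sqrt k\,\rceil$. For every aggregator $N$ and every $\mathbf u$ with $16\|\mathbf u\|^2\le B$,*
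$$E_N\le(4\sqrt k+2)L_N(\mathbf u)+4Bk^{3/2}.$$
*If $B=\lceil T^{2/3}\rceil$, then for every $N$ and every $\mathbf u$,*
$$E_N\le(2\sqrt k+1)L_N(\mathbf u)+\big(2k\|\mathbf u\|+4k^{3/2}\big)T^{2/3}.$$

**Proof** We have $m+k/m\le2\sqrt k+1$ and $1+k/m\le2\sqrt k$. For the first bound use $\varepsilon\le\frac12$. For the second use $\varepsilon E_N\le\varepsilon kT$ and $B\le2T^{2/3}$. ■

## 5. Lower Bounds

We first show why LruPerc keeps a separate vector for each task, even though its competitor does not.

**Proposition 4** *A learner that outputs $\hat y^t_j=\boldsymbol\omega^t\cdot\mathbf x^t_j$ with a common vector $\boldsymbol\omega^t$ has ratio at least $k/8$ for a class of two partitions.*

**Proof** Split the tasks into sets $P$ and $Q$ of sizes $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. Let every instance be the scalar $1$, with label $+1$ on $P$ and $-1$ on $Q$. Let $\pi_+$ consist of $Q$ and the singletons of $P$, and let $\pi_-$ consist of $P$ and the singletons of $Q$. Then $L_{\pi_+}(1)=L_{\pi_-}(-1)=2T$. On each trial the learner errs on all of $P$ or on all of $Q$. Hence $E_{\pi_+}+E_{\pi_-}\ge(\lfloor k/2\rfloor+1)T\ge kT/2$. ■

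These two partitions also explain why comparing norms does not help. The quotient $N(P)/N(Q)$ is about $k/2$ for one and about $2/k$ for the other. Any reference norm therefore distorts one of them by a factor of order $k$.

The remaining lower bounds use a common kind of trial in $\mathbb R^2$. In the trial $(A,b)$, where $A\subseteq[k]$ and $b\in\{-1,1\}$, the tasks in $A$ have instance $(0,1)$ and label $b$. All other tasks have instance $(1,0)$ and label $+1$. For $\sigma\in\{-1,1\}$, the competitor $\mathbf u_\sigma=(1,\sigma)$ has hinge vector
$$\boldsymbol\ell=(1-\sigma b)\mathbf 1_A.\tag{4}$$

**Theorem 5** *There is a class of two partitions for which every task-wise learner, even a randomized one, has ratio at least $\lfloor\sqrt k\rfloor/4$.*

**Proof** Let $h=\lfloor\sqrt k\rfloor$, and arrange $h^2$ of the tasks in a square grid. Let $\pi_r$ group them by rows and $\pi_c$ by columns, with any other tasks as singletons. Draw the trials independently. With probability $\frac12$, $A$ is a uniformly random row and $b=+1$. Otherwise $A$ is a uniformly random column and $b=-1$.

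By Eq. (4), $L_{\pi_r}(\mathbf u_{-1})$ is twice the number of row trials, and $L_{\pi_c}(\mathbf u_{+1})$ is twice the number of column trials. Their sum is $2T$.

Condition on the functions $f^t_j$, and let $\phi$ be the fraction of grid tasks with $f^t_j((0,1))>0$. A column trial causes at least $\phi h$ errors in expectation, all in distinct rows. A row trial causes at least $(1-\phi)h$ errors in expectation, all in distinct columns. Thus $\mathbb E[E_{\pi_r}+E_{\pi_c}]\ge hT/2$, and the ratio is at least $h/4$. ■

For general norms we can drop the restriction to task-wise learners. We require only a lower-order term of the polynomial form attained in Corollary 3.

**Theorem 6** *Let $a,\delta>0$ and $k\ge4$, and put $d=\lceil4a/\delta\rceil$. Suppose that a possibly randomized learner satisfies*
$$\mathbb E[E_N]\le\rho L_N(\mathbf u)+k^aT^{1-\delta}$$
*for every $T$, every sequence, every $\mathbf u$ with $\|\mathbf u\|^2\le2$, and every absolute norm $N$ with $N(\{j\})=1$ for all $j$. Then $\rho\ge(\sqrt k-8)/(8d)$.*

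**Proof** By Bertrand's postulate there is a prime $p$ with $\sqrt k/2<p\le\sqrt k$. Identify $p^2$ of the tasks with $\mathbb F_p^2$. Let $T=p^{d+1}$, and let $A_1,\dots,A_T$ be the graphs of the polynomials of degree at most $d$. Each graph has $p$ points, and two graphs with different indices share at most $d$ points. Since $k\le p^4$, we have $k^aT^{1-\delta}\le T$.

Present the trials $(A_t,b_t)$ with independent uniform signs $b_t$. For each realization of the signs, define two absolute norms, both equal to one on singletons:
$$N_\sigma(\mathbf v)=\max\Big\{\|\mathbf v\|_\infty,\ \max_{t:\,b_t=\sigma}\sum_{j\in A_t}|v_j|\Big\},\qquad\sigma=\pm1 .$$
An empty maximum is taken to be zero. Under $N_\sigma$, the competitor $\mathbf u_\sigma$ pays nothing when $b_t=\sigma$ and at most $2d$ otherwise. Hence $L_{N_{+1}}(\mathbf u_{+1})+L_{N_{-1}}(\mathbf u_{-1})\le2dT$.

On the other hand, $N_{b_t}(\mathcal M^t)\ge|\mathcal M^t\cap A_t|$. This has expectation at least $p/2$, because $b_t$ is independent of the scores on trial $t$. Apply the assumed bound to both norms for each realization, add, and average over the signs. The result is $pT/2\le2d\rho T+2T$, so $\rho\ge(p-4)/(4d)$. ■

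## 6. Joint Prediction for Decomposable Losses

Theorem 5 concerns task-wise learners, and the norms in Theorem 6 do not come from partitions. We now show that both restrictions matter: a learner that examines all the instances of a trial before predicting can attain ratio one for all partitions.

We keep an expert for each candidate group. Experts whose groups overlap may disagree, and the next lemma settles all of their disagreements at once.

**Lemma 7** *For $i\in[I]$, let $S_i$ be a group, $\mathbf p^i\in\mathbb R^{S_i}$ a vector of scores, and $\lambda_i\ge0$ a weight. Put $c_i=\min_{j\in S_i}|p^i_j|$ and $\sigma^i_j=\operatorname{sign}(p^i_j)$, with $\operatorname{sign}(0)=1$. Let $\mathbf z$ solve*
$$\max_{\mathbf z\in[-1,1]^k}\ \sum_i\lambda_i\,c_i\min_{j\in S_i}\sigma^i_jz_j .\tag{5}$$
*For any $\mathbf y\in\{-1,1\}^k$, let $\mathcal M=\{j:y_jz_j\le0\}$ and $g_i=\min_{j\in S_i}y_jp^i_j$. Then*
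$$\sum_{i:\,S_i\cap\mathcal M\ne\emptyset}\lambda_i\,g_i\le0 .$$

**Proof** Choose $\eta\in(0,1]$ with $\eta\le y_jz_j$ for all $j\notin\mathcal M$. Set $z'_j=z_j+\eta y_j$ for $j\in\mathcal M$, and $z'_j=z_j$ otherwise. Then $\mathbf z'\in[-1,1]^k$. Let $\Delta_i$ be the change in $\min_{j\in S_i}\sigma^i_jz_j$ when $\mathbf z$ is replaced by $\mathbf z'$. If $S_i$ does not meet $\mathcal M$, then $\Delta_i=0$.

Suppose that $S_i$ meets $\mathcal M$. If $\boldsymbol\sigma^i$ agrees with $\mathbf y$ on all of $S_i$, then $g_i=c_i$. In this case the minimum is attained in $S_i\cap\mathcal M$ both before and after the move, by the choice of $\eta$, so $\Delta_i=\eta$. If $\boldsymbol\sigma^i$ disagrees with $\mathbf y$ somewhere in $S_i$, then $g_i\le-c_i$ and $\Delta_i\ge-\eta$. In both cases $c_i\Delta_i\ge\eta g_i$.

The optimality of $\mathbf z$ gives $\sum_i\lambda_ic_i\Delta_i\le0$, and the claim follows. ■

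Problem (5) is a linear program with $k+I$ variables and $2k+\sum_i|S_i|$ constraints. The resulting algorithm, JointPerc, appears in Fig. 2. A group may occur in its list more than once.

> **Input:** groups $S_i$, rates $C_i\in(0,1)$ and priors $q_i>0$ for $i\in[I]$, with $\sum_iq_i\le1$
>
> **Initialize:** $\boldsymbol\omega_i=\mathbf 0$ and $a_i=q_i$ for all $i$
>
> **For** $t=1,\dots,T$:
> 1. For all $i$ and $j\in S_i$, let $p^i_j$ be $\boldsymbol\omega_i\cdot\mathbf x^t_j$ clipped to $[-1,1]$.
> 2. Output a solution $\hat{\mathbf y}^t$ of Eq. (5) with $\lambda_i=a_i\tanh C_i$, and observe $\mathbf y^t$.
> 3. For each $i$ with $S_i\cap\mathcal M^t\ne\emptyset$:
>    - Choose $j\in S_i$ minimizing $y^t_jp^i_j$, and call the minimum $g_i$.
>    - Set $a_i\leftarrow a_i(1+g_i\tanh C_i)$.
>    - If $g_i<1$, set $\boldsymbol\omega_i\leftarrow\boldsymbol\omega_i+C_i\,y^t_j\mathbf x^t_j$.

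*Figure 2: JointPerc.*

**Theorem 8** *For every sequence of trials, every $i$ and every $\mathbf u\in\mathbb R^n$, JointPerc satisfies*
$$E_{S_i}\le\frac{\frac12\|\mathbf u\|^2+\ln(1/q_i)+C_i\,L_{S_i}(\mathbf u)}{C_i-C_i^2}.$$

For comparison, Theorem 2 of Amit et al. bounds the loss on one known group by $(\frac12\|\mathbf u\|^2+CL_S(\mathbf u))/(C-\frac12C^2)$.

**Proof** The weights $a_i$ stay positive, and by Lemma 7 their sum never increases. Thus $a_i\le1$ at all times. Fix $i$, drop it from the notation, and consider
$$\Psi=\ln a-\tfrac12\|\boldsymbol\omega-\mathbf u\|^2 .$$
This potential starts at $\ln q-\frac12\|\mathbf u\|^2$ and is never positive. It changes only on the $E_S$ trials on which $S$ meets $\mathcal M^t$. Take such a trial, and let $\ell=\max_{j\in S}\ell^t_j$.

Since $g\in[-1,1]$, convexity gives $e^{Cg}\le\cosh C+g\sinh C\le e^{C^2/2}(1+g\tanh C)$. So $\ln a$ increases by at least $Cg-C^2/2$.

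If $g<1$, the selected example $(\mathbf x,y)$ satisfies $y\,\boldsymbol\omega\cdot\mathbf x\le g$. The second term of $\Psi$ then increases by
$$C\,y\,(\mathbf u-\boldsymbol\omega)\cdot\mathbf x-\tfrac12C^2\|\mathbf x\|^2\ \ge\ C(1-\ell-g)-\tfrac12C^2 .$$
If $g=1$, the second term does not change, and the same lower bound holds because it is negative.

In total $\Psi$ increases by at least $C-C^2-C\ell$. Summing over the $E_S$ trials proves the theorem. ■

Listing every group with several rates gives the following corollary, which is proved in Appendix A.

**Corollary 9** *There is a deterministic learner such that, for every sequence, every partition $\pi$ into $r$ groups and every $\mathbf u$,*
$$\frac{E_\pi}r\le\frac{L_\pi(\mathbf u)}r+3\sqrt{K\,\frac{L_\pi(\mathbf u)}r}+9K,\qquad K=\tfrac12\|\mathbf u\|^2+\frac kr\ln(2er)+\ln\lceil\log_2 2T\rceil .$$

This learner has ratio one. No deterministic learner has a smaller ratio, since an adversary can make all of its predictions wrong, and then $E_\pi=L_\pi(\mathbf 0)=rT$.

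### 6.1 The cost of handling all partitions

The linear program has polynomial size when there are polynomially many candidate groups. This covers groups of bounded size, intervals of tasks, and the two partitions of Theorem 5. For all partitions its size is exponential. We show that a superpolynomial cost is unavoidable for deterministic learners, unless DNF formulas can be learned efficiently.

**Theorem 10** *Suppose that a deterministic learner runs in time polynomial in $k$ and $T$ on trials of the form $(A,b)$. Suppose also that, for some constants $a,\delta>0$, it guarantees $E_\pi\le L_\pi(\mathbf u_\sigma)+k^aT^{1-\delta}$ for both signs $\sigma$ and all partitions into at most two groups. Then DNF formulas can be learned in polynomial time with a polynomial mistake bound.*

The conclusion implies polynomial-time PAC learning of DNF (Littlestone, 1989). That is impossible under the random $K$-SAT refutation assumption of Daniely and Shalev-Shwartz (2016), and also under subexponential hardness of learning with errors (Vardi, 2026).

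**Proof** Let the target formula have $\nu$ variables and at most $\kappa$ terms, all nonempty, and encode true by $+1$. Put $R=8\kappa$. Create $R$ *vertices* for each of the $2\nu$ literals, and let the tasks be the ordered pairs of vertices. Thus $k=(2\nu R)^2$. Let $T$ be the least integer with $T^\delta>14\kappa k^a$, and put $\Delta=k^aT^{1-\delta}$, so that $T>14\kappa\Delta$.

For an assignment $\alpha$, let $F(\alpha)$ be the set of vertices whose literal is false, and let $A(\alpha)=F(\alpha)\times F(\alpha)$. The *cross* of a vertex $v\in F(\alpha)$ is the set of tasks in $A(\alpha)$ that have $v$ as a coordinate. Any two crosses intersect.

To guess the label $b$ of $\alpha$, show the learner the instances determined by $A(\alpha)$. If its scores have one strict sign throughout some cross, guess that sign. This is unambiguous because crosses intersect. Otherwise guess $+1$. If the guess is correct, restore the learner's previous state. If it is wrong, complete the trial $(A(\alpha),b)$. On a completed trial every cross contains an error, since an error-free cross would have produced the guess $b$.

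Assume that $T$ guesses are wrong. They form a run of the learner on trials $(A(\alpha_t),b_t)$, each containing an error. For the partition with one group, the guarantee reads $T\le\sum_t(1-\sigma b_t)+\Delta$. Hence
$$\Big|\sum_tb_t\Big|\le\Delta,\tag{6}$$
and at least $(T-\Delta)/2$ of the labels are positive.

Fix a term of the formula. Let $h_t=1$ if $\alpha_t$ falsifies the term, and $h_t=0$ otherwise. For each literal of the term, choose one of its $R$ vertices uniformly at random. Let $S$ be the set of tasks with a chosen vertex as a coordinate, and let $S'$ be its complement.

The group $S$ meets $A(\alpha_t)$ exactly when $h_t=1$. In that case it contains a cross, and so an error. Thus $E_S\ge\sum_th_t$. The group $S'$ always meets $A(\alpha_t)$, because every false literal has an unchosen vertex. The run does not depend on the chosen vertices, and any fixed task lies in $S$ with probability at most $2/R$. Fixing one error on each trial shows that $E_{S'}\ge T-2T/R$ for some choice of vertices.

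For this choice, apply the guarantee to $\{S,S'\}$ and $\mathbf u_{-1}$. By Eq. (4),
$$\sum_t(1+h_t)-\frac{2T}R\le\sum_t(1+h_t)(1+b_t)+\Delta .$$
Writing $1+h_t=2-(1-h_t)$ and using Eq. (6), we get
$$\sum_t(1-h_t)\,b_t\le3\Delta+\frac T{4\kappa}.$$
The left-hand side counts the trials that satisfy the term, since these all have $b_t=1$. Every positive trial satisfies some term. Summing over the terms gives $(T-\Delta)/2\le3\kappa\Delta+T/4$. This implies $T\le14\kappa\Delta$, a contradiction.

Thus fewer than $T$ guesses are wrong, and both $k$ and $T$ are polynomial in $\nu$ and $\kappa$. ■

## 7. Discussion

The price of not knowing how $k$ predictions are tied is of order $\sqrt k$, and a linear-time Perceptron variant attains it. When the tie is a partition, the price remains of this order for separate predictors, while joint prediction reduces the ratio to one.

We kept the unknown loss fixed over time, whereas Amit et al. allow their disclosed partition to change on every trial. A partition that is both hidden and changing forces a ratio of order $k$. To see this, present the trials $([k],b_t)$ with independent random signs. Evaluate against $\mathbf u_\sigma$ using singletons when $b_t=\sigma$ and a single group otherwise. The two competitors lose $2T$ in total, while the learner's two losses total at least $kT/2$ in expectation.

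Several questions remain open. The constants in Corollary 3 and Theorem 5 differ by a factor of about eight, and we do not know whether the $T^{2/3}$ term in Corollary 3 can be reduced to $\sqrt T$ with the same ratio. Theorem 10 excludes only ratio one, and only for deterministic learners. The best ratio attainable in polynomial time for all partitions is at most $2\sqrt k+1$, and by Theorem 5 any improvement in its order requires joint prediction.

## Appendix A. Derivation of Corollary 9

Let $J=\lceil\log_2 2T\rceil$. Run JointPerc on all pairs of a group $S$ and a rate $C\in\{2^{-1},\dots,2^{-J}\}$, with prior
$$q=\Big(J\,2^{|S|}\tbinom k{|S|}\Big)^{-1}.$$
These priors sum to less than one. Fix $S$, and write $E=E_S$, $L=L_S(\mathbf u)$ and $K_S=\frac12\|\mathbf u\|^2+\ln(1/q)$. Note that $K_S\ge\ln2>\frac12$. For each listed rate, Theorem 8 gives
$$E\le L+K_S/C+CE .$$

If $E\ge4K_S$, then $x=\sqrt{K_S/E}$ lies in $[(2T)^{-1/2},\frac12]$. Some listed rate then lies in $[x,2x]$, and it yields $E\le L+3\sqrt{K_SE}$. If $E<4K_S$, the same inequality holds because $E\le2\sqrt{K_SE}$. Solving it gives $\sqrt E\le\sqrt L+3\sqrt{K_S}$, and substituting back gives
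$$E_S\le L_S(\mathbf u)+3\sqrt{K_S\,L_S(\mathbf u)}+9K_S.\tag{7}$$

Finally, $\ln\big(2^s\binom ks\big)\le s\ln(2ek/s)$, and the right-hand side is concave in $s$. The groups of $\pi$ have average size $k/r$, so the average of $K_S$ over these groups is at most $K$. Averaging Eq. (7) over $S\in\pi$ and applying the Cauchy–Schwarz inequality proves the corollary. ■
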